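# The size of the balls of well-posed problems in parametric linear vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a linear vector semi-infinite problem with bounded data can be moved away from all ill-posed problems by a perturbation of size ε. Well-posedness means Kuratowski continuity of the whole efficient and weakly efficient sets with respect to all the data. Suppose that the compact index space has no isolated points and that the criteria satisfy a nondegeneracy condition, for example linear independence. We prove that a distance of order ε², up to a logarithmic factor, can always be reached. The constant and the power of the logarithm depend on the dimensions, but the exponent 2 does not, and no smaller exponent is valid in all dimensions. For arbitrary criteria, an exponent independent of the dimensions exists if and only if the index space has finitely many isolated points.

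KEY WORDS Linear vector semi-infinite optimization, Kuratowski convergence, distance to ill-posedness, porosity, self-concordant barrier.

# 1 Introduction

Stability theorems for efficient sets usually say that the well-behaved problems are dense or residual. For linear vector semi-infinite problems, Todorov [1] proved generic Kuratowski continuity of the weakly efficient map. For the efficient map he had to fix the feasible set and impose Wegmann's property $(P^*)$ on it, and he left the case of varying constraints open. He also showed that, when the constraints are indexed by a cube, the problems whose efficient and weakly efficient sets coincide are dense. Later continuity and density results include [2, 3].

Such theorems do not say how much stability a perturbation of a given size can produce. To study this question we first describe the space of problems.

Let $T$ be a nonempty compact Hausdorff space. A problem is a triple $\sigma=(B,b,P)$, where $B:T\to\mathbb R^N$ and $b:T\to\mathbb R$ are continuous and $P(x)=(\langle p_1,x\rangle,\dots,\langle p_l,x\rangle)$. Its feasible set is
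$$Z(\sigma)=\{x\in\mathbb R^N:\langle B(t),x\rangle\le b(t)\text{ for all }t\in T\}.$$
We write $\|\cdot\|$ for the maximum norm of vectors, matrices and continuous maps, and $|\cdot|$ for the $\ell_1$-norm. As in [1], the space $\Theta$ of all problems has the norm $\|\sigma\|=\|B\|+\|b\|+\|P\|$. Vectors in $\mathbb R^l$ are compared coordinatewise.

**Definition 1.1** A point $x\in Z(\sigma)$ is *efficient* if no $y\in Z(\sigma)$ satisfies $P(y)\le P(x)$ and $P(y)\ne P(x)$. It is *weakly efficient* if no $y\in Z(\sigma)$ makes all $l$ criteria strictly smaller. The sets of these points are $F(\sigma)$ and $FW(\sigma)$. Following [1], we call $\sigma$ *nice* if $F(\sigma)=FW(\sigma)$.

For a sequence of sets, $Li\,A_n$ consists of the points whose distance to $A_n$ tends to zero. The set $Ls\,A_n$ consists of the points for which this happens along a subsequence.

**Definition 1.2** A problem $\sigma$ is *well-posed* if every sequence $\sigma_n\to\sigma$ in $\Theta$ satisfies
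$$Li\,F(\sigma_n)=Ls\,F(\sigma_n)=F(\sigma),\qquad Li\,FW(\sigma_n)=Ls\,FW(\sigma_n)=FW(\sigma).$$
Otherwise it is *ill-posed*.

**Definition 1.3** Let $R(\sigma)$ be the distance from $\sigma$ to the set of ill-posed problems, and let
$$R(\sigma,\varepsilon)=\sup\{R(\sigma'):\|\sigma'-\sigma\|\le\varepsilon\}.$$

Since $R(s\sigma,s\varepsilon)=sR(\sigma,\varepsilon)$ for $s>0$, it suffices to consider $\|\sigma\|\le1$.

**Definition 1.4** For a nonempty set $A\subset\mathbb R^N$ put
$$\kappa(A)=\inf\{\|u\|:u\text{ is a convex combination of at most }N\text{ elements of }A\}.$$
We write $\kappa(P)=\kappa(\{p_1,\dots,p_l\})$.

The condition $\kappa(P)>0$ is open and dense. It holds if the criteria are linearly independent, and more generally if some direction strictly decreases all of them.

We prove the following for $\|\sigma\|\le1$ and small $\varepsilon$.

1. If $T$ has no isolated points, then
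$$R(\sigma,\varepsilon)\ge c(N,l)\,\kappa(P)\,\frac{\varepsilon^2}{\log^{N+1}(1/\varepsilon)}.$$
Only the constraints need to be perturbed (Theorem 3.5).
2. No exponent smaller than 2 can be used here for all $N$ and $l$ (Theorem 4.3).
3. If $T$ has finitely many isolated points, every exponent above 3 works, with no condition on $P$. If it has infinitely many, no single exponent works for all $N$ and $l$ (Theorems 3.6 and 4.4).

The obstruction in the last statement is already present in ordinary multiobjective linear programs with many constraints. In this sense a continuum of constraints is easier to regularize than a long finite list. The reason is that near a non-isolated index one inequality can be split into many, each tilted to suit a different part of the efficient set.

The distance to ill-posedness goes back to Renegar [4]. It was studied for semi-infinite inequality systems in [5], and condition numbers of convex multiobjective problems appear in [6]. The closest qualitative result for one criterion is Nürnberger's description of the interior of the set of problems with strongly unique solutions [7]; see also [8]. The results in [9, 10] give σ-porosity of ill-posed scalar problems, which does not by itself produce a ball free of them. Smoothed analysis estimates related distances after a random perturbation of finitely many data [11, 12]. Perturbations adapted to the data have recently been studied in numerical linear algebra [13]. We know of no earlier uniform power estimate of $R(\sigma,\varepsilon)$ for whole efficient sets.

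Three devices are borrowed. Lemma 3.1 uses the exponential shifts of Miller, Peng and Xu [14]. The ellipsoids in Lemma 3.3 play the role of the Macbeath regions in the cap coverings of Ewald, Larman and Rogers [15]. Boissonnat, Dyer and Ghosh [16] used the Lovász local lemma to obtain quantitative general position for Delaunay triangulations, and we use it for a similar purpose.

Section 2 gives a criterion for well-posedness and an elementary estimate whose exponent grows with $N$. Section 3 proves the quadratic estimate. Section 4 contains the opposite bounds.

# 2 Nondegeneracy of the efficient sets

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $N$ and $l$. Put $d=N+1$ and $\Sigma=\{z\in\mathbb R^d:|z|=1\}$. We describe the constraints by the map $a=(B,-b):T\to\mathbb R^d$. Changing $a$ by at most $r$ changes $\sigma$ by at most $2r$. A point $x$ is feasible exactly when $\langle a(t),z(x)\rangle\le0$ for all $t$, where
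$$z(x)=\frac{(x,1)}{1+|x|}\in\Sigma .$$
The *Slater condition* means that some point satisfies every constraint strictly.

For $x\in Z(\sigma)$ define the compact set
$$A_\sigma(x)=\{p_1,\dots,p_l\}\cup\{B(t):\langle B(t),x\rangle=b(t)\}.$$
If every element of a set $A'$ is within $r$ of an element of $A$, then
$$\kappa(A')\ge\kappa(A)-r.\tag{2.1}$$

The following is a vector form of Nürnberger's condition [7].

**Proposition 2.1** *Suppose that $\sigma$ satisfies the Slater condition and that $\kappa(A_\sigma(x))\ge\delta>0$ for all $x\in Z(\sigma)$. Then $\sigma$ is nice and well-posed, and*
$$\max_i\langle p_i,y-x\rangle\ge\delta|y-x|\qquad(x\in FW(\sigma),\ y\in Z(\sigma)).\tag{2.2}$$

Proof: Let $x\in FW(\sigma)$ and $D=\operatorname{conv}A_\sigma(x)$. If $0\notin D$, some $v$ has negative scalar product with every element of $A_\sigma(x)$. By compactness of $T$, the point $x+sv$ is then feasible for small $s>0$. It improves all the criteria, which is impossible. Hence $0\in D$.

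A boundary point of $D$ lies in a supporting hyperplane. By Carathéodory's theorem it is a convex combination of at most $N$ elements of $A_\sigma(x)$, so its norm is at least $\delta$. Therefore $D$ contains the ball of radius $\delta$ about the origin, and
$$\max_{u\in A_\sigma(x)}\langle u,v\rangle\ge\delta|v|\qquad(v\in\mathbb R^N).\tag{2.3}$$
For $v=y-x$ with $y$ feasible, the active constraints give nonpositive terms. This proves (2.2), which shows that $x$ is efficient.

Let $\Delta_n=\|\sigma_n-\sigma\|\to0$. Slater points are dense in $Z(\sigma)$, and each of them is feasible for $\sigma_n$ when $n$ is large. A point of $Ls\,FW(\sigma_n)$ is feasible for $\sigma$ and cannot be improved in all criteria by a Slater point. Thus $Ls\,FW(\sigma_n)\subset FW(\sigma)$.

For $x\in FW(\sigma)$ and large $n$, choose $x_n\in Z(\sigma_n)$ with $x_n\to x$. Put
$$S_n=\{y\in Z(\sigma_n):P_n(y)\le P_n(x_n)\}.$$
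For $y\in S_n$, inequality (2.3) gives
$$\delta|y-x|\le\Delta_n(1+|x|+|y-x|)+\|P_n\|\,|x_n-x|.$$
So the nonempty sets $S_n$ are eventually compact and shrink to $x$. A minimizer of the sum of the criteria of $\sigma_n$ on $S_n$ belongs to $F(\sigma_n)$. Hence $FW(\sigma)\subset Li\,F(\sigma_n)$, and all four limits in Definition 1.2 equal $F(\sigma)=FW(\sigma)$. ◇

**Proposition 2.2** *Every well-posed problem is nice.*

Proof: Let $x\in FW(\sigma)$. By separation, $x$ minimizes $\langle\lambda,P(\cdot)\rangle$ on $Z(\sigma)$ for some nonzero $\lambda\ge0$. Let $E$ be the $l\times l$ matrix of ones, and put $P_n=(I+E/n)^{-1}P$. Then $x$ minimizes the combination of the criteria of $P_n$ with the strictly positive weights $(I+E/n)\lambda$. Thus $x\in F(B,b,P_n)$ for all $n$, and well-posedness gives $x\in F(\sigma)$. ◇

The next three lemmas prepare the perturbations.

**Lemma 2.3** *Let $\|\sigma\|\le1$ and $0<\varepsilon\le1/2$. One of the following holds.*

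*(a) Every problem within $\varepsilon/8$ of $\sigma$ is infeasible. In particular, $R(\sigma)\ge\varepsilon/8$.*

*(b) There is $\sigma_0=(B_0,b_0,P)$ with $\|\sigma_0-\sigma\|\le\varepsilon/2$ such that every problem at distance less than $\varepsilon/8$ from $\sigma_0$ satisfies the Slater condition.*

Proof: The function
$$m(a)=\min_{z\in\Sigma,\ z_d\ge0}\ \max_{t\in T}\langle a(t),z\rangle$$
is 1-Lipschitz. If $m(a)>0$, the problem is infeasible. If $m(a)<0$, a minimizer can be moved slightly so that $z_d>0$, which gives a Slater point.

If $m(a)>\varepsilon/8$, we have (a). Otherwise take a minimizer $z$ and $e\in\{-1,1\}^d$ with $\langle e,z\rangle=1$. Then $m(a-\varepsilon e/4)\le-\varepsilon/8$, which gives (b). ◇

**Lemma 2.4** *(a) If $u$ is uniformly distributed in a cube $u_0+[-\rho,\rho]^N$, its distance to a given proper subspace is at most $\zeta$ with probability at most $N\zeta/\rho$.*

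*(b) Any $n$ vectors in $\mathbb R^N$ can be moved by at most $\rho$ so that each has distance at least $\zeta=\rho/(2Nn^N)$ from the span of any $N-1$ or fewer of the others. The resulting set has $\kappa\ge\zeta/N$.*

Proof: Take a normal $v$ to the subspace with $|v|=1$. The distance is at least $|\langle v,u\rangle|$, and some coordinate of $v$ has absolute value at least $1/N$. Conditioning on the other coordinates of $u$ proves (a).

For (b), move the vectors independently and apply (a) to at most $n^N$ events. The last assertion holds because a convex combination of at most $N$ vectors has a coefficient of at least $1/N$. ◇

**Lemma 2.5** *Let $T$ have at least $N$ points, $\|a\|\le2$ and $0<\eta\le1/10$. There are points $t_1,\dots,t_n$, with $N\le n\le(5/\eta)^d$, and disjoint open neighbourhoods $V_i$ of them with the following property. Whenever $\|c_i-a(t_i)\|\le\eta$ for all $i$, there is a continuous map $a_1:T\to\operatorname{conv}\{c_1,\dots,c_n\}$ such that $\|a_1-a\|\le2\eta$ and $a_1=c_i$ on $V_i$.*

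Proof: Take a maximal set of points whose images under $a$ have mutual distances at least $\eta$. Enlarge it to $N$ points if necessary. The sets $O_i=\{t:\|a(t)-a(t_i)\|<\eta\}$ cover $T$. Choose neighbourhoods $V_i$ with disjoint closures $\overline V_i\subset O_i$. Let $(\psi_i)$ be a partition of unity subordinate to the open cover by the sets $O_i\setminus\bigcup_{j\ne i}\overline V_j$. Put $a_1=\sum_i\psi_ic_i$. ◇

Putting all the constraints in general position at once gives a first estimate.

**Theorem 2.6** *For every $T$, every $\sigma$ with $\|\sigma\|\le1$ and every $0<\varepsilon\le1/2$,*
$$R(\sigma,\varepsilon)\ge c\,\varepsilon^{2N^2+2N+2}.$$
*In particular, the nice and well-posed problems contain an open dense subset of $\Theta$.*

Proof: We may assume case (b) of Lemma 2.3 and start from $\sigma_0$. Take $\eta=c\varepsilon$, with $c$ so small that all the problems below have distance less than $\varepsilon/8$ from $\sigma_0$. If $T$ has fewer than $N$ points, apply Lemma 2.4(b) to all the vectors $B_0(t)$ and $p_i$, and then use (2.1) and Proposition 2.1.

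Otherwise use Lemma 2.5. Choose $c_i=(B_i,-b_i)$ and new criteria $p_j'$ by applying Lemma 2.4(b), with $\rho=\eta$, to the $n+l$ vectors $B_0(t_i)$ and $p_j$. Here $\zeta\ge c\eta^{1+Nd}$. Put
$$q=c_1+\dots+c_N-(0,\dots,0,1),\qquad\varphi(t)=\min_i\|a_1(t)-c_i\|,\qquad a'=a_1+\varphi q.$$
We have $\varphi\le4\eta$ and $a'(t_i)=c_i$.

Let $\tilde\sigma$ be within $\delta=c\zeta^2$ of the problem with data $a',P'$. Let $x\in Z(\tilde\sigma)$ and $z=z(x)$. Then $\langle c_i,z\rangle\le\delta$ for every $i$. The inverse of the matrix with rows $B_1,\dots,B_N$ has columns of $\ell_1$-norm at most $1/\zeta$. Since $|b_i|\le3$, it follows that
$$\sum_{i\le N}|\langle c_i,z\rangle|+z_d\ge\frac{\zeta}{4N}.$$
Consequently $\langle q,z\rangle\le2N\delta-\zeta/(4N)\le-\zeta/(8N)$. If $t$ is active at $x$, then
$$-\delta\le\langle a'(t),z\rangle\le\delta-\frac{\varphi(t)\zeta}{8N}.$$
So $\tilde B(t)$ is within $C\delta/\zeta$ of some $B_i$. By (2.1), $\kappa(A_{\tilde\sigma}(x))\ge\zeta/N-C\delta/\zeta\ge\delta$, provided the constant in the definition of $\delta$ is small. Proposition 2.1 finishes the proof. ◇

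# 3 The quadratic estimate

To improve the exponent, we arrange that each constraint can be active together with only logarithmically many others. General position then becomes a local requirement. The first step limits the number of nearly active constraints at a single point.

For $0<\eta\le1/10$ put
$$\Lambda=\log(1/\eta),\qquad\tau=\frac{\eta}{3d\Lambda}.$$

**Lemma 3.1** *There is an integer $M\le C\Lambda$ with the following property. Any $n\le(5/\eta)^d$ vectors in $\mathbb R^d$ of norm at most 2 can be moved by at most $\eta$ to vectors $c_1,\dots,c_n$ such that, with $G(z)=\max_i\langle c_i,z\rangle$,*
$$\#\{i:\langle c_i,z\rangle\ge G(z)-7\tau\}\le M\qquad(z\in\Sigma).$$

Proof: Add to every coordinate an independent random variable with density $(2\tau)^{-1}\exp(-|s|/\tau)$. The probability that one of these variables exceeds $\eta$ in absolute value is at most $nd\,\eta^{3d}<1/2$.

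Fix $z\in\Sigma$. The variables $X_i=\langle c_i,z\rangle$ are independent and almost surely distinct. Some coordinate of $z$ has absolute value at least $1/d$. Shifting the corresponding noise variable shows that, for every real $u$,
$$\Pr(X_i>u+8\tau)\ge\exp(-8d)\Pr(X_i>u).$$
Suppose $n>M$. Condition on the set of indices of the $M$ largest variables and on the values of all the others. Let $u$ be the largest of those other values. The $M$ selected variables are then independent, each conditioned to exceed $u$. Hence the probability that more than $M$ variables lie within $8\tau$ of the maximum is at most $(1-\exp(-8d))^M$.

Take a $\tau/6$-net of $\Sigma$ with at most $(C/\tau)^d$ points. For a suitable $M\le C\Lambda$, the probability that the last event occurs at some point of the net is less than $1/2$. Choose an outcome outside both exceptional events. Since $\|c_i\|\le3$, passing from $z$ to a nearest point of the net changes $G(z)-\langle c_i,z\rangle$ by at most $\tau$. ◇

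Even now one facet may have very many neighbours. We shall subdivide the facets by means of the universal barrier [17, Theorem 2.5.1]. The properties below are the standard inequalities for self-concordant barriers [18, Theorems 4.1.5–4.1.8 and 4.2.4].

**Theorem 3.2** (Nesterov and Nemirovskii) *There is $\nu=\nu(d)\ge1$ such that every nonempty bounded open convex set $\Omega\subset\mathbb R^d$ carries a $C^3$ function $f$ with positive definite Hessian and the following properties. Put $\|v\|_z=\langle\nabla^2f(z)v,v\rangle^{1/2}$. For $z\in\Omega$, $w\in\mathbb R^d$ and $r=\|w-z\|_z$:*

*(i) If $r<1$, then $w\in\Omega$ and $(1-r)\|v\|_z\le\|v\|_w\le(1-r)^{-1}\|v\|_z$ for all $v$.*

*(ii) If $w\in\Omega$, then $f(w)-f(z)-\langle\nabla f(z),w-z\rangle$ is at least $r-\log(1+r)$. If $r<1$, it is at most $-r-\log(1-r)$.*

*(iii) If $w\in\Omega$, then $\langle\nabla f(z),w-z\rangle\le\nu$.*

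Keep $c_i$, $G$ and $M$ from Lemma 3.1, and put
$$\Sigma_0=\{z\in\Sigma:G(z)\le\tau\},\qquad\rho=\frac{\tau^2}{1000\,\nu}.$$

**Lemma 3.3** *Suppose that $\Sigma_0\ne\emptyset$. There are finitely many vectors $h_j\in\mathbb R^d$ and sets $U_j\subset\Sigma_0$ such that, with $H(z)=\max_j\langle h_j,z\rangle$:*

*(a) $\|h_j\|\le\tau/2$, and $H\ge\tau/10$ on $\Sigma$;*

*(b) if $z\in\Sigma_0$ and $\langle h_j,z\rangle\ge H(z)-4\rho$, then $z\in U_j$;*

*(c) for each $j$, at most $720^d$ indices $j'$ satisfy $U_j\cap U_{j'}\ne\emptyset$;*

*(d) the set $I_j=\{i:\langle c_i,z\rangle\ge-\tau\text{ for some }z\in U_j\}$ has at most $M$ elements.*

Proof: Take a barrier $f$ with $f(0)=0$ on
$$\Omega=\{z:|z|<2,\ G(z)<4\tau\}.$$
The convex set $\{z:|z|\le1,\ G(z)\le\tau\}$ contains $0$ and $\Sigma_0$. Its open $\tau$-neighbourhood in the $\ell_1$-norm lies in $\Omega$. By (iii), on this set we have $\|\nabla f\|\le L:=\nu/\tau$, and hence $|f|\le L$.

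Write $E(z,r)=\{w:\|w-z\|_z\le r\}$. Choose a maximal family of points $z^k\in\Sigma_0$ for which the ellipsoids $E(z^k,1/30)$ are disjoint. The family is finite, because these ellipsoids lie in $\Omega$ and their volumes are bounded below. For each $z\in\Sigma_0$, the ellipsoid $E(z,1/30)$ meets one of them. Applying (i) twice gives, for that $k$,
$$\|z-z^k\|_{z^k}\le\tfrac1{30}\bigl(1+(30/29)^2\bigr)<\tfrac1{10}.$$
Let $f_k(z)=f(z^k)+\langle\nabla f(z^k),z-z^k\rangle$. By (ii),
$$\max_kf_k\ge f-0.01\quad\text{on }\Sigma_0.\tag{3.1}$$

The numbers $\gamma_k=f_k(0)+4L$ lie in $[2L,4L]$. Put $\beta=\tau/(10L)=100\rho$. For $j=(k,e)$ with $e\in\{-1,1\}^d$, define
$$h_j=\beta\bigl(\nabla f(z^k)+\gamma_ke\bigr),\qquad U_j=\Sigma_0\cap E(z^k,1/2).$$
Then $\|h_j\|\le5\beta L=\tau/2$. For $z\in\Sigma$,
$$\max_e\langle h_{(k,e)},z\rangle=\beta\bigl(f_k(z)+4L\bigr)\ge\beta L.$$
This proves (a).

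Under the assumption of (b), the last identity and (3.1) give $f_k(z)\ge f(z)-0.05$. Since $\frac12-\log\frac32>0.05$, property (ii) implies $\|z-z^k\|_{z^k}\le1/2$. This proves (b).

Suppose that $E(z^k,1/2)$ and $E(z^{k'},1/2)$ meet. By (i), the norms at $z^k$ and $z^{k'}$ agree within a factor 4, and $\|z^{k'}-z^k\|_{z^k}\le5/2$. Thus $E(z^{k'},1/30)$ contains a translate of $E(z^k,1/120)$ which lies in $E(z^k,3)$. These translates are disjoint, so there are at most $360^d$ such indices $k'$. Counting the sign vectors gives (c).

Finally, the affine function $s_i(z)=4\tau-\langle c_i,z\rangle$ is nonnegative on $E(z^k,1)$. Hence $s_i(z^k)\le2s_i(z)$ for $z\in U_j$. If $i\in I_j$, then $s_i(z^k)\le10\tau$, and so
$$\langle c_i,z^k\rangle\ge-6\tau\ge G(z^k)-7\tau.$$
Lemma 3.1 gives (d). ◇

We use the Lovász local lemma in the following form [19, Corollary 5.1.2]. Consider finitely many events, each of probability at most $p$ and each determined by some members of a family of independent random variables. If every event shares variables with at most $\Delta$ events, itself included, and $3p\Delta\le1$, then with positive probability none of the events occurs.

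**Proposition 3.4** *Let $T$ have no isolated points, $\|a\|\le2$ and $0<\eta\le1/10$. Let $Q\subset\mathbb R^N$ be a finite set of vectors of norm at most 2, with $\kappa(Q)>0$. There are a continuous map $a'$ and a number $\delta$ such that*
$$\|a'-a\|\le3\eta,\qquad c\,\kappa(Q)\,\eta^2\Lambda^{-N-1}\le\delta\le\eta,$$
*and the following holds. The feasible set of $a'$ is a polyhedron, possibly empty. If $\tilde a=(\tilde B,-\tilde b)$ is continuous, $\|\tilde a-a'\|\le\delta$, and $x$ is feasible for $\tilde a$, then*
$$\kappa\bigl(Q\cup\{\tilde B(t):\langle\tilde B(t),x\rangle=\tilde b(t)\}\bigr)\ge2\delta .$$
*Here $c$ depends only on $N$ and $\#Q$.*

Proof: Take $t_i$ and $V_i$ from Lemma 2.5. Apply Lemma 3.1 to the vectors $a(t_i)$, and let $a_1$ be the map corresponding to the resulting vectors $c_i$. If $\Sigma_0=\emptyset$, take $a'=a_1$ and $\delta=\tau$; then no $\tilde a$ under consideration has a feasible point. Otherwise apply Lemma 3.3.

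*1. Choice of the new constraints.* For every pair $\omega=(i,j)$ put
$$w_\omega=c_i+h_j+\xi_\omega,$$
where the $\xi_\omega$ are independent and uniform in $[-\rho,\rho]^d$. Let $B_\omega$ consist of the first $N$ coordinates of $w_\omega$.

Call $(i,j)$ *relevant* if $i\in I_j$. Call two relevant pairs $(i,j)$ and $(i',j')$ *adjacent* if $U_j\cap U_{j'}\ne\emptyset$. Each relevant pair is adjacent to at most $D=720^dM$ relevant pairs, including itself.

Let $S$ be a nonempty set of at most $N$ mutually adjacent relevant pairs. Consider the event that, for some $\omega\in S$ and some $Q'\subset Q$ with $\#Q'+\#S\le N$,
$$\operatorname{dist}\Bigl(B_\omega,\ \operatorname{span}\bigl(Q'\cup\{B_{\omega'}:\omega'\in S,\ \omega'\ne\omega\}\bigr)\Bigr)\le\zeta.$$
By Lemma 2.4(a), its probability is at most $N^22^{\#Q}\zeta/\rho$. Each $S$ intersects at most $ND^{N-1}$ such sets. Take
$$\zeta=\frac{\rho}{3N^3\,2^{\#Q}D^{N-1}}.$$
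By the local lemma we can fix the $\xi_\omega$ so that none of these events occurs.

Write $\kappa=\kappa(Q)\le2$. We claim that every set $S$ of mutually adjacent relevant pairs, of any size, satisfies
$$\kappa\bigl(Q\cup\{B_\omega:\omega\in S\}\bigr)\ge\frac{\kappa\zeta}{12N}.\tag{3.2}$$
Let $u$ be a convex combination of at most $N$ of these vectors, and let $Y$ be the total weight of the $B_\omega$. If $Y\le\kappa/12$, then $\|B_\omega\|\le4$ gives
$$\|u\|\ge(1-Y)\kappa-4Y\ge\kappa/2.$$
Otherwise some $B_\omega$ has weight greater than $\kappa/(12N)$, and its distance from the span of the other terms exceeds $\zeta$. This proves (3.2).

Put $\delta=\kappa\zeta/(516N)$. Then $\delta\le\rho\le\tau/1000$. Since $\rho\ge c\eta^2\Lambda^{-2}$ and $D\le C\Lambda$, the number $\delta$ has the required size.

*2. Placing the constraints on $T$.* Since $T$ has no isolated points, each $V_i$ is infinite. We can therefore choose pairwise disjoint nonempty open sets $V_{(i,j)}\subset V_i$. Take continuous functions $\chi_\omega:T\to[0,1]$ which vanish outside $V_\omega$ and attain the value 1. Define
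$$a'=a_1+\sum_{\omega=(i,j)}\chi_\omega\,(w_\omega-c_i).$$
Since $\|w_\omega-c_i\|\le\tau$, we have $\|a'-a\|\le3\eta$. Every $w_\omega$ is a value of $a'$. Every value of $a'$ lies in $\operatorname{conv}\{c_1,\dots,c_n\}$ or on one of the segments $[c_i,w_{(i,j)}]$.

Let $W(z)=\max_\omega\langle w_\omega,z\rangle$. On $\Sigma$ we have
$$W\ge G+H-\rho\ge G+\tau/20.\tag{3.3}$$
In particular, the feasible set of $a'$ is the polyhedron $\{x:W(x,1)\le0\}$.

*3. Active constraints of nearby problems.* Let $\tilde a$ and $x$ be as in the statement, and put $z=z(x)$. Then $W(z)\le\delta$. By (3.3), $G(z)<-\delta$, so $z\in\Sigma_0$.

Let $t$ be active at $x$. Then $\langle a'(t),z\rangle\ge-\delta$, so $a'(t)\notin\operatorname{conv}\{c_1,\dots,c_n\}$. Therefore
$$a'(t)=(1-s)w_\omega+sc_i$$
for some $\omega=(i,j)$ and $s\in[0,1]$, and $\langle w_\omega,z\rangle\ge-\delta$. By (3.3),
$$-\delta\le(1-s)W(z)+sG(z)\le\delta-s\tau/20.$$
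Hence $s\tau\le40\delta$, and
$$\|\tilde B(t)-B_\omega\|\le41\delta.\tag{3.4}$$
Moreover, $\langle c_i,z\rangle\ge-\delta-\tau/2-\rho\ge-\tau$. Using (3.3) once more,
$$\langle h_j,z\rangle\ge-\delta-\rho-G(z)\ge H(z)-2\delta-2\rho\ge H(z)-4\rho.$$
Lemma 3.3(b) gives $z\in U_j$, and so $i\in I_j$.

Thus the pairs $\omega$ which correspond to the active indices are relevant. They are mutually adjacent, because all their sets $U_j$ contain $z$. By (3.2), (3.4) and (2.1), the quantity to be estimated is at least $43\delta-41\delta=2\delta$. ◇

We can now prove the main theorem.

**Theorem 3.5** *Let $T$ have no isolated points. Let $\sigma=(B,b,P)$ satisfy $\|\sigma\|\le1$ and $\kappa(P)>0$, and let $0<\varepsilon\le1/2$. Put*
$$\delta=c\,\kappa(P)\,\frac{\varepsilon^2}{\log^{N+1}(1/\varepsilon)},$$
*with a suitable $c=c(N,l)>0$. There is a problem $\sigma'=(B',b',P)$ with polyhedral feasible set and $\|\sigma'-\sigma\|\le\varepsilon$ such that every problem within $\delta$ of $\sigma'$ is nice, is well-posed and satisfies (2.2). If $Z(\sigma)\ne\emptyset$, all these problems satisfy the Slater condition.*

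Proof: In case (a) of Lemma 2.3, take $\sigma'=\sigma$. In case (b), apply Proposition 3.4 to the constraints of $\sigma_0$, with $\eta=\varepsilon/60$ and $Q=\{p_1,\dots,p_l\}$. Let $\sigma'$ be the resulting problem and $\delta'$ the resulting number. For small $c$ we have $\delta\le\delta'$. Also $\|\sigma'-\sigma\|\le\varepsilon/2+6\eta\le\varepsilon$.

A problem $\tilde\sigma$ within $\delta'$ of $\sigma'$ is within $7\eta<\varepsilon/8$ of $\sigma_0$, so it satisfies the Slater condition. Its criteria differ from those in $Q$ by at most $\delta'$. Hence $\kappa(A_{\tilde\sigma}(x))\ge\delta'$ at every feasible point, and Proposition 2.1 applies. ◇

One more power of $\varepsilon$ removes the condition on the criteria and allows finitely many isolated points.

**Theorem 3.6** *Let the set $T_0$ of isolated points of $T$ be finite. For $\|\sigma\|\le1$ and $0<\varepsilon\le1/2$,*
$$R(\sigma,\varepsilon)\ge c\,\frac{\varepsilon^3}{\log^{N+1}(1/\varepsilon)},$$
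*where $c$ depends only on $N$, $l$ and $\#T_0$.*

Proof: We may assume case (b) of Lemma 2.3. Put $\eta=\varepsilon/70$. By Lemma 2.4(b), the vectors $p_i$ and $B_0(t)$, $t\in T_0$, can be moved by at most $\eta$ to form a set $Q$ with $\kappa(Q)\ge c\eta$. If $T=T_0$, then (2.1) and Proposition 2.1 already give $R(\sigma,\varepsilon)\ge c\varepsilon$.

Otherwise $T\setminus T_0$ is open and closed and has no isolated points. Apply Proposition 3.4 on this space with the set $Q$, and let $\delta$ be the number it provides. Every problem $\tilde\sigma$ within $\delta$ of the resulting problem is within $8\eta<\varepsilon/8$ of $\sigma_0$. Its feasible points satisfy in particular the constraints indexed by $T\setminus T_0$. By (2.1), $\kappa(A_{\tilde\sigma}(x))\ge\delta$ at each of them. Proposition 2.1 completes the proof. ◇

# 4 Sharpness and the role of isolated points

To bound $R$ from above it suffices, by Proposition 2.2, to find a nearby problem which is not nice.

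**Lemma 4.1** *Let $N=l-1+k$ with $k\ge1$, and let $\delta>0$. Suppose that $|x|\le1$ and*
$$\langle B(t),x\rangle\le b(t)+\delta\quad(t\in T),\qquad\langle B(t_g),x\rangle=b(t_g)\quad(g=1,\dots,k),$$
*where the $t_g$ are distinct. Suppose also that*
$$\Bigl\|\sum_{i<l}\lambda_ip_i+\sum_{g\le k}\mu_gB(t_g)\Bigr\|\le\delta,$$
*where $\lambda\ge0$, $\lambda\ne0$, $\mu\ge0$ and $\mu_1=1$. Then some problem within $7\delta$ of $\sigma$ is not nice.*

Proof: Subtract the displayed sum from $B(t_1)$ and call the result $B_1^*$. Put $B_g^*=B(t_g)$ for $g>1$. Then
$$\sum_{i<l}\lambda_ip_i+\sum_g\mu_gB_g^*=0.\tag{4.1}$$

Let $s(t)=b(t)-\langle B(t),x\rangle$. Choose disjoint open neighbourhoods $O_g$ of $t_g$ on which $|s|\le\delta$ and $\|B(t)-B(t_g)\|\le\delta$. Choose smaller open neighbourhoods $O_g'$ with $\overline{O_g'}\subset O_g$.

By Urysohn's lemma there is a continuous map $\tilde B$ with $\|\tilde B-B\|\le2\delta$ and $\tilde B=B_g^*$ on $O_g'$. There is also a continuous $\chi:T\to[0,1]$ which vanishes at the $t_g$ and equals 1 outside $\bigcup_gO_g'$. Put
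$$\tilde b(t)=\langle\tilde B(t),x\rangle+\chi(t)\bigl(s(t)+2\delta\bigr).$$
Then $\|\tilde b-b\|\le4\delta$. The point $x$ is feasible for the new constraints, the $t_g$ are active, and the slack is at least $\delta$ outside $\bigcup_gO_g'$. By (4.1), $x$ minimizes $\sum_{i<l}\lambda_i\langle p_i,\cdot\rangle$ on the new feasible set. So it is weakly efficient, whatever the last criterion is.

The $N$ vectors in (4.1) are linearly dependent, so some $v\ne0$ is orthogonal to all of them. After moving $p_l$ by at most $\delta$ and choosing the sign of $v$, we have $\langle p_l,v\rangle<0$. A small step from $x$ in the direction $v$ is feasible. It preserves the first $l-1$ criteria and decreases the last one. Hence $x$ is not efficient. ◇

Both upper bounds come from one finite system. Fix positive integers $k$ and $m$, and put
$$l=k(m+1)+1,\qquad N=l-1+k.$$
Write $x=(u,y)$, where $u=(s^1,w_1,\dots,s^k,w_k)$, $s^g\in\mathbb R^m$, $w_g\in\mathbb R$ and $y\in\mathbb R^k$. The criteria are the first $l$ coordinates of $x$.

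For a positive integer $K$ let $\Gamma=\{1/K,2/K,\dots,1\}^m$. Choose points $v_\gamma\in[-1,1]^k$, $\gamma\in\Gamma$, such that every point of this cube is within $2K^{-m/k}$ of one of them. For $r>0$ consider the inequalities
$$\begin{aligned}-\sum_{i<l}u_i-\langle\gamma,s^g\rangle-w_g+\langle v_\gamma,y\rangle&\le\frac r2\langle\gamma,\gamma\rangle&&(1\le g\le k,\ \gamma\in\Gamma),\\ \pm x_i&\le2&&(1\le i\le N).\end{aligned}\tag{4.2}$$
The inequalities with a given $g$ form the $g$-th group. The variables $s^g$ allow us to make any one inequality of this group active, independently of the other groups.

**Lemma 4.2** *There are $c_0,C_0>0$, depending only on $k$ and $m$, with the following property. Let $K^2\varepsilon\le c_0$ and $r=C_0K^2\varepsilon$. Change every coefficient and right-hand side in (4.2), and every coefficient of the criteria, by at most $5\varepsilon$. Then the new system has a feasible point $x$ with $|x|\le\min\{1,CK^2\varepsilon\}$ at which one inequality from each group is active. The normals $B_1',\dots,B_k'$ of these inequalities and the new criteria satisfy*
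$$\Bigl\|\sum_{i<l}\lambda_ip_i'+\sum_g\mu_gB_g'\Bigr\|\le C\bigl(K^{-m}+\varepsilon^k\bigr)$$
*for some positive $\lambda_i$ and $\mu_g$ with $\mu_1=1$.*

Proof: In every group, all the coefficients of $u$ are at most $-1$. For small $\varepsilon$, the new normal with index $(g,\gamma)$ can therefore be written as
$$-\sum_{i<l}\lambda_i^{g,\gamma}p_i'+(0,v'_{g,\gamma}),\qquad\lambda_i^{g,\gamma}\ge\tfrac12,\quad\|v'_{g,\gamma}-v_\gamma\|\le C\varepsilon.$$
For each $g$, the vectors $v'_{g,\gamma}$ approximate every point of $[-1,1]^k$ within $\theta=2K^{-m/k}+C\varepsilon$.

Put $\mu_g=\theta^{g-1}$ and $q_0=0$. Given $q_{g-1}$ with $\|q_{g-1}\|\le\theta^{g-1}$, choose $\gamma_g$ so that $v'_{g,\gamma_g}$ is within $\theta$ of $-q_{g-1}/\mu_g$. Then $q_g=q_{g-1}+\mu_gv'_{g,\gamma_g}$ has norm at most $\theta^g$. Let $B_g'$ be the new normal with index $(g,\gamma_g)$, and put $\lambda_i=\sum_g\mu_g\lambda_i^{g,\gamma_g}$. The sum in the statement equals $(0,q_k)$, which gives the required bound.

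It remains to find $x$. In the unchanged system put $y=0$ and $s^g=-r\gamma_g$, and choose $w_1,\dots,w_k$ so that the $k$ selected inequalities are equalities. This is a linear system with the invertible matrix $-(I+E)$, where $E$ is the $k\times k$ matrix of ones. The resulting point $x^0$ satisfies $|x^0|\le C_1r$. The slack of the inequality $(g,\gamma)$ at $x^0$ is
$$\frac r2\langle\gamma-\gamma_g,\gamma-\gamma_g\rangle,$$
which is at least $r/(2K^2)=C_0\varepsilon/2$ when $\gamma\ne\gamma_g$.

Suppose that $C_1r\le1/2$ and that $\varepsilon$ is small. Changing $w_1,\dots,w_k$ by $O(\varepsilon)$ makes the selected inequalities active in the new system. Call the resulting point $x$. Every new slack at $x$ differs from the old slack at $x^0$ by at most $C_2\varepsilon$. The constants $C_1$ and $C_2$ depend only on $k$ and $m$. Take $C_0=2C_2$, and then take $c_0$ sufficiently small. ◇

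We decrease $c_0$ so that all the data in (4.2) have absolute value at most 2.

**Theorem 4.3** *Let $T$ be infinite, $m\ge3$, $N=2m+4$ and $l=2m+3$. For every sufficiently small $\varepsilon>0$ there is $\sigma$ with $\|\sigma\|\le1$ and $\kappa(P)=1/(10l)$ such that*
$$R(\sigma,\varepsilon)\le C\,\varepsilon^{\,2-4/(m+2)}.$$

Proof: Take $k=2$ and $K=\lceil\varepsilon^{-2/(m+2)}\rceil$. Since $m\ge3$, we have $K^2\varepsilon\le c_0$ for small $\varepsilon$. Let $a_i=(B_i,-b_i)$ list the constraints (4.2), with $r$ as in Lemma 4.2.

Choose distinct points $\bar t_i\in T$. A partition of unity gives a continuous map $\bar a=(\bar B,-\bar b)$ from $T$ into the convex hull of the $a_i$, with $\bar a(\bar t_i)=a_i$. Define the constraints of $\sigma$ by
$$B=\bar B,\qquad b=\bar b+\varphi,\qquad\varphi(t)=\min_i\|\bar a(t)-a_i\|.$$

Let $\|\sigma'-\sigma\|\le\varepsilon$. The set $T_i=\{t:\|\bar a(t)-a_i\|\le2\varepsilon\}$ is compact and contains $\bar t_i$. Let $t_i$ minimize $b'$ on $T_i$. Then $\|a'(t_i)-a_i\|\le5\varepsilon$. Apply Lemma 4.2 to the constraints $a'(t_i)$ and the criteria $P'$, and let $x$ be the resulting point. For small $\varepsilon$ the two selected indices are distinct, since normals from different groups are at distance at least 1 in (4.2).

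We show that $x$ violates no constraint of $\sigma'$ by more than $6\varepsilon|x|$. If $t\in T_i$, this follows from $\|B'(t)-B'(t_i)\|\le6\varepsilon$ and $b'(t)\ge b'(t_i)$. If $t$ belongs to no $T_i$, then $\varphi(t)>2\varepsilon$. For every $i$ we have
$$\langle B_i,x\rangle\le b'(t_i)+5\varepsilon|x|\le b'(\bar t_i)+5\varepsilon|x|\le b_i+\varepsilon+5\varepsilon|x|.$$
Taking a convex combination and using $|x|\le1$, we obtain
$$\langle B'(t),x\rangle-b'(t)\le2\varepsilon+5\varepsilon|x|-\varphi(t)\le5\varepsilon|x|.$$

Lemma 4.1 and Proposition 2.2 now give
$$R(\sigma')\le C\bigl(K^2\varepsilon^2+K^{-m}\bigr)\le C\varepsilon^{\,2-4/(m+2)}.$$
The problem $\sigma$ has norm at most 10 and $\kappa(P)=1/l$. Carrying out the construction for $10\varepsilon$ and dividing all the data by 10 gives the stated normalization. ◇

The term $K^2\varepsilon^2$ in this proof measures what can be gained by splitting the constraints. At isolated points splitting is impossible, and the term disappears.

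**Theorem 4.4** *Let $k\ge1$, $N=2k^2+2k$ and $l=2k^2+k+1$. Let $\varepsilon>0$ be sufficiently small, and let $T$ have at least $C\varepsilon^{-k}$ isolated points. Then there is $\sigma$ with $\|\sigma\|\le1$ and $\kappa(P)=1/(10l)$ such that*
$$R(\sigma,\varepsilon)\le C\varepsilon^k.$$

Proof: Take $m=2k$ and $K=\lfloor(c_0/\varepsilon)^{1/2}\rfloor$. The system (4.2), with $r$ as in Lemma 4.2, has at most $C\varepsilon^{-k}$ inequalities. Assign them to distinct isolated points, and put $B=0$ and $b=1$ on the rest of $T$. These maps are continuous.

For every $\sigma'$ within $\varepsilon$ of this problem, the point given by Lemma 4.2 satisfies all the constraints of $\sigma'$. Lemma 4.1 and Proposition 2.2 give $R(\sigma')\le C(K^{-2k}+\varepsilon^k)\le C\varepsilon^k$. Normalize as in the preceding proof. ◇

In both constructions, for small $\varepsilon$, every problem within $\varepsilon$ of $\sigma$ has a compact feasible set and the Slater point $u=(1,\dots,1)$, $y=0$. So the upper bounds are not caused by a loss of feasibility or solvability.

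Theorems 3.5, 3.6, 4.3 and 4.4 together give the following.

**Corollary 4.5** *In the two statements below, the inequalities are required for all $N$ and $l$, all $\|\sigma\|\le1$ and all $0<\varepsilon\le1/2$, with a constant $c>0$ depending on $T$, $N$, $l$ and $\alpha$.*

*(a) There is an exponent $\alpha$ with $R(\sigma,\varepsilon)\ge c\,\varepsilon^\alpha$ if and only if $T$ has finitely many isolated points.*

*(b) If $T$ has no isolated points, the infimum of the exponents $\alpha$ with $R(\sigma,\varepsilon)\ge c\,\kappa(P)\,\varepsilon^\alpha$ equals 2.*

Part (b) applies in particular to the cubes considered in [1]. Its optimality statement concerns all dimensions together. We have not determined the best exponent for a fixed pair $(N,l)$, nor whether the logarithm in Theorem 3.5 can be removed. For arbitrary criteria and an infinite $T$ with finitely many isolated points, the infimum of the exponents in (a) lies between 2 and 3, and its value remains open.
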